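\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Variance optimization with no short-selling and a market mode:\\ survival of the most volatile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the variance of a portfolio of $N$ independent assets is minimized on $T$ observations without short positions, at most half of the assets are eliminated, and the volatile ones go first. We ask whether this order survives when the same market return, of volatility $\beta$, is added to every asset. Such a term leaves the true optimal weights unchanged. We prove that it reverses the order of elimination.

For normal returns with specific volatilities $\sigma_i$ we obtain the exact law of the estimated portfolio at every finite size, and from it a limit theorem that needs no fixed scaling between $N$, $T$ and $\beta$. The known critical point $N/T=2$ splits in two. The in-sample variance vanishes at a sample size $T_c<N/2$, while the order of elimination reverses at $T_*=N/2+\beta^2(\sum_i1/\sigma_i)^2/2\pi$. Between them the optimum is unique and favours the volatile assets.

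For fixed $\beta>0$ and any fixed ratio $N/T$, the portfolio holds about $(\sigma_+/\beta)\sqrt{T\log T}$ assets, where $\sigma_+$ is the largest specific volatility. Asymptotically all the capital goes to the most volatile assets, and below the sharp cutoff $\sigma_+/\sqrt2$ not a single asset is held. These last two facts hold for all sub-Gaussian return distributions.
\end{abstract}

\section{Introduction}

A ban on short positions stabilizes an estimated minimum variance portfolio \cite{JM}. It also sets many weights to zero, so it selects assets. Kondor, Papp and Caccioli \cite{KPC} computed this selection by the replica method for $N$ independent normal returns with volatilities $\sigma_i$, observed $T$ times, with $r=N/T$ fixed. In their solution asset $i$ is held with probability $\Phi(\sqrt\lambda/\sigma_i)$. Here $\Phi$ is the standard normal distribution function, and the ``chemical potential'' $\lambda$ solves
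\begin{equation}\label{kpc}
T=\sum_{i=1}^N\E\big(g+\sqrt\lambda/\sigma_i\big)_+^2,\qquad g\sim\mathcal N(0,1).
\end{equation}
Because $\sqrt\lambda\ge0$, at most half of the assets are eliminated, and a more volatile asset is eliminated more often. At $r=2$ both $\lambda$ and the in-sample variance vanish, and the solution ends. The calculation was extended to $\ell_1$ penalties in \cite{KPC2}. The value $r=2$ is explained in \cite{KPC2,PKE} by a counting formula that goes back to Wendel \cite{Wendel}.

Equation \eqref{kpc} itself does not end at $r=2$. For every $r>2$ it has a solution with ``$\sqrt\lambda$'' negative, and on that branch both conclusions would be inverted. For independent assets the branch describes no unique optimum. Is there a market in which it does? Can a long-only variance minimizer systematically prefer the riskier assets, even though the true optimum underweights them?

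We show that it does so as soon as one common return is added to all the assets. The negative branch then describes a new phase. For a market mode of fixed strength this phase contains all sample sizes from order $\log N$ to order $N^2$, and hence every fixed value of $r$.

For a known one-factor covariance matrix, the long-only optimum is given by a threshold rule on the loadings \cite{CDT,GKS,KS}. Its sparsity comes from true differences between the loadings. In our model there are no such differences, and all the sparsity is produced by sampling. For equal volatilities, the probability that our in-sample variance vanishes is the absorption probability computed by Kabluchko and Zaporozhets \cite{KZ}. The general idea that optimizers are attracted by estimation errors is due to \cite{Michaud,SW}, and the importance of errors in market loadings for minimum variance portfolios is stressed in \cite{GPS}. We have not found the reversal, its threshold or the volatility cutoff in the literature.

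On the technical side, exact sampling laws are classical when short positions are allowed \cite{OS}. Replica predictions for constrained convex problems are usually proved by Gaussian comparison \cite{Gordon,TOH,MM}. The standard results of that method describe the bulk of the coordinates for $N\asymp T$. We must resolve a support of size $o(N)$, exclude individual assets, and reach $T\asymp N^2$. We therefore derive an exact formula, by summing the classical law over the faces of the simplex as one does in order-restricted inference \cite{Shapiro}.

Sec.~2 defines the model and treats the case of complete information. Sec.~3 gives the exact solution at finite size. Sec.~4 contains the main results: the equation of state, the splitting of the critical point, the selection of the most volatile assets, and its robustness. Sec.~5 is a summary. The proofs are in three appendices.

\section{The market mode under complete information}

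The return of asset $i$ at time $t$ is
\begin{equation}\label{model}
x_{it}=\beta f_t+\sigma_iz_{it},\qquad i\le N,\quad t\le T,
\end{equation}
where $\beta\ge0$, $\sigma_i>0$, and all $f_t,z_{it}$ are independent standard normal variables. The covariance matrix is $\Sigma=D+\beta^2\one\one^\top$ with $D=\mathrm{diag}(\sigma_i^2)$. A portfolio satisfies $w_i\ge0$ and $\sum_iw_i=1$, so its true variance is
\[
w^\top\Sigma w=\beta^2+\sum_i\sigma_i^2w_i^2 .
\]
The market mode adds a constant. For every $\beta$ the true optimum holds all the assets, with weights proportional to $1/\sigma_i^2$.

Let $X$ be the $T\times N$ matrix of returns, with columns $x_i=\beta f+\sigma_iz_i$. The estimated portfolio $\hat w$ is a minimizer in
\begin{equation}
L=\min\Big\{|Xw|^2:\ w\ge0,\ \sum_iw_i=1\Big\}.
\end{equation}
The in-sample variance is $L/T$. For $\beta=0$, $L$ is the sample counterpart of $\lambda$ in \eqref{kpc}. The minimizer is almost surely unique when $L>0$ (Appendix A). For a non-random group of assets $I$ we study the number held, the capital invested and the specific variance:
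\[
\hat K_I=\#\{i\in I:\hat w_i>0\},\qquad \hat H_I=\sum_{i\in I}\hat w_i,\qquad \hat Q_I=\sum_{i\in I}\sigma_i^2\hat w_i^2 .
\]
We drop the subscript when $I$ is the whole market.

It is easy to see where a sign can change. Solve the problem without asset $i$. Suppose that its value $L'$ is positive, and let $v'$ be the unit vector along the optimal return series. Asset $i$ enters the portfolio exactly when $x_i\cdot v'<\sqrt{L'}$. Given $f$ and the other assets, this has probability
\[
\Phi(\mu'/\sigma_i),\qquad \mu'=\sqrt{L'}-\beta f\cdot v' .
\]
For $\beta=0$ the number $\mu'$ is a square root. For $\beta>0$ it can be negative.

\section{Exact solution at finite $N$ and $T$}

We compare the optimization with one scalar equation. Let $g_0,\dots,g_N$ be independent standard normal variables. Let $\Gamma_n$ be the sum of the first $n$ terms of an independent sequence of i.i.d.\ unit exponential variables, with $\Gamma_n=0$ for $n\le0$. For real $\mu$ put
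\begin{gather*}
u_i(\mu)=\frac{(\sigma_ig_i+\mu)_+}{\sigma_i^2},\qquad
K_I=\#\{i\in I:u_i>0\},\qquad H_I=\sum_{i\in I}u_i,\qquad Q_I=\sum_{i\in I}\sigma_i^2u_i^2,\\
A=\sum_{i:\,u_i>0}\sigma_i^{-2},\qquad S=\mu+\beta^2H-\beta g_0 .
\end{gather*}
All these functions of $\mu$ are nondecreasing, and $S$ is strictly increasing. A \emph{root} is a solution of
\begin{equation}\label{root}
S(\mu)H(\mu)=\Gamma_{T+1-K(\mu)},\qquad 1\le K(\mu)\le T .
\end{equation}
At a root $S$ and $H$ are positive. Hence $SH-\Gamma_{T+1-K}$ is positive to the right of a root and negative to its left. There is therefore at most one root $\mu^\circ$. Let $\mathcal E$ be the event that it exists.

\begin{theorem}\label{exact}
For all $N,T\ge1$, $\beta\ge0$, $\sigma_i>0$ and every measurable $F\ge0$,
\begin{equation}\label{law}
\E\big[F(\sqrt L,\hat w);\,L>0\big]=\E\big[\omega\,F(S,u/H);\,\mathcal E\big],\qquad
\omega=\frac{2(1+\beta^2A)H}{(1+\beta^2A)H+SA},
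\end{equation}
where the right-hand side is evaluated at $\mu^\circ$.
\end{theorem}

Since $0<\omega<2$, any event concerning an optimum with $L>0$ has at most twice the probability of the same event in the scalar model. Gaussian comparison gives a similar factor for optimal values \cite{TOH}. Here it applies to arbitrary events concerning the weights, including the event that a given group is entirely absent.

\section{Optimization in high dimensions}

From now on all $\sigma_i$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Limits are taken along sequences in which $N$, $T$, $\beta$ and the $\sigma_i$ may all vary. We write $Y=O_P(y)$ when $Y/y$ is bounded in probability, and $\langle\cdot\rangle$ for an average over the assets.

\subsection{The equation of state}

As in \cite{KPC}, let $\Psi(x)=\E(g+x)_+$ and $W(x)=\frac12\E(g+x)_+^2$. The means of $K_I$, $H_I$, $Q_I$ and $S$ are
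\[
k_I=\sum_{i\in I}\Phi\Big(\frac\mu{\sigma_i}\Big),\quad
h_I=\sum_{i\in I}\frac1{\sigma_i}\Psi\Big(\frac\mu{\sigma_i}\Big),\quad
q_I=\sum_{i\in I}2W\Big(\frac\mu{\sigma_i}\Big),\quad s=\mu+\beta^2h .
\]
Put $m=q+\beta^2h^2$. The identities $2W(x)=\Phi(x)+x\Psi(x)$ and $W'=\Psi$ give
\begin{equation}\label{ids}
q=k+\mu h,\qquad m=k+sh,\qquad m'=2hs' .
\end{equation}
The function $m$ increases from $0$ to $\infty$ on the real line. So there is a unique $\bar\mu$ with $m(\bar\mu)=T$, that is,
\begin{equation}\label{state}
T=\sum_i2W\Big(\frac{\bar\mu}{\sigma_i}\Big)+\beta^2\Big[\sum_i\frac1{\sigma_i}\Psi\Big(\frac{\bar\mu}{\sigma_i}\Big)\Big]^2 .
\end{equation}
Let $\mu_c\le0$ be the unique zero of $s$. Two sample sizes are distinguished:
\begin{equation}\label{two}
T_c=m(\mu_c)=k(\mu_c),\qquad\qquad
T_*=m(0)=\frac N2+\frac{\beta^2}{2\pi}\Big(\sum_i\frac1{\sigma_i}\Big)^2 .
\end{equation}

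\begin{theorem}\label{lln}
(a) If $T_c\to\infty$ and $\limsup T/T_c<1$, then $\Pp(L=0)\to1$.

(b) If $\limsup T_c/T<1$ and $k(\bar\mu)\to\infty$, then $\Pp(L>0)\to1$. With all functions evaluated at $\bar\mu$, we have $L/s^2=1+O_P(k^{-1/2})$. For every sequence of nonempty groups $I$, each of the ratios
\[
\frac{\hat K_I}{k_I},\qquad \frac{\hat H_I}{h_I/h},\qquad \frac{\hat Q_I}{q_I/h^2}
\]
equals $1+O_P(k_I^{-1/2})$. In particular, if $k_I\to0$, then with probability tending to one no asset of $I$ is held.
\end{theorem}

For $\beta=0$ and $r<2$ this proves the replica formulae of \cite{KPC} for these quantities, with $\bar\mu=\sqrt\lambda$ and with error $N^{-1/2}$ for the whole market.

\subsection{The splitting of the critical point at $r=2$}

In the independent market, $\sqrt\lambda$ both measures the in-sample risk and sets the threshold for selection. With a market mode the first role passes to $s$ and the second to $\mu$. Only $s$ has to be positive. For $\beta>0$ we have $\mu_c<0$, so
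\[
T_c<N/2<T_* ,
\]
and $\bar\mu<0<s(\bar\mu)$ throughout the interval $T_c<T<T_*$.

\begin{theorem}\label{reversal}
Let $N\to\infty$, with $\limsup T_c/T<1$ and with $T/T_*$ bounded away from $0$ and $\infty$. Fix $\sigma<\sigma'$. Let $I$ be a group of assets with $\sigma_i\le\sigma$ and $I'$ a group with $\sigma_i\ge\sigma'$, each containing at least a fixed positive fraction of the market.

(a) With probability tending to one,
\begin{align*}
\hat K_I/|I|&>\hat K_{I'}/|I'|>\tfrac12&&\text{if }\sqrt N\,(T/T_*-1)\to+\infty,\\
\hat K_I/|I|&<\hat K_{I'}/|I'|<\tfrac12&&\text{if }\sqrt N\,(T/T_*-1)\to-\infty.
\end{align*}

(b) If $T/T_*\to1$, then $\hat K/N\to\frac12$ and $N\hat Q\,\langle\sigma_i^{-1}\rangle^2\to\pi$ in probability.

(c) If $\beta>0$ is fixed, $\sqrt N(T/T_*-1)\to\theta\in\mathbb R$ and $\langle\sigma_i^{-2}\rangle/\langle\sigma_i^{-1}\rangle^2\to\kappa$, then
\[
\frac{\hat K-N/2}{\sqrt N}\ \Longrightarrow\ \mathcal N\Big(\frac{\theta}{2\pi\kappa},\ \frac14-\frac1{\pi^2\kappa}\Big).
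\]
Parts (b) and (c) do not require the groups $I,I'$.
\end{theorem}

In \cite{KPC} the fraction $\frac12$ and the constant $\pi$ appear at the point where the in-sample variance vanishes. Part (b) shows that they belong to the reversal, which coincides with that point only when $\beta=0$. Part (c) shows that the relative width $N^{-1/2}$ in (a) cannot be reduced.

Very weak correlations suffice. Take $\beta^2=b/N$ with $b>0$ fixed, so that correlations are of order $1/N$. Then $\mu_c=-bh(\mu_c)/N$ stays away from zero, and the reversed phase occupies an interval
\[
\frac{2}{1+b\langle\sigma_i^{-1}\rangle^2/\pi}<r<\frac1{\langle\Phi(\mu_c/\sigma_i)\rangle}
\]
that extends a positive distance on both sides of $r=2$. For fixed $\beta$, $T_*$ is of order $N^2$. With $500$ assets whose specific volatilities have harmonic mean $2\beta$, \eqref{two} gives $T_*\approx10\,200$, or about forty years of daily data.

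As $T$ decreases, the order of the holding probabilities reverses before that of the weights. The mean weight of assets of volatility $\sigma$ is proportional to $\Psi(\bar\mu/\sigma)/\sigma$. For $\bar\mu<0$ this is maximal at $\sigma=|\bar\mu|/x_*$, where $x_*\approx0.612$ solves $\Phi'(x)=2x\Phi(-x)$. It increases with volatility over the whole market once $\bar\mu\le-x_*\sigma_+$.

\subsection{Preferential elimination of small volatility assets}

We now fix $\beta>0$ and go deep into the reversed phase. We assume that $\sigma_+$ is the upper edge of the volatility distribution:
\begin{equation}\label{edge}
\liminf\ \#\{i:\sigma_i>\sigma\}/N>0\quad\text{for every }\sigma<\sigma_+ .
\end{equation}

\begin{theorem}\label{deep}
Let $\beta>0$ be fixed, assume \eqref{edge}, and let $N\to\infty$ with $\log T/\log N\to\gamma\in(0,2)$. Put $v_c=(1-\gamma/2)\sigma_+^2$. Then $\Pp(L>0)\to1$, and the following hold in probability, for fixed $\sigma>0$.

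(a) $\displaystyle \hat K\sim\frac{\sigma_+}\beta\sqrt{T\log(N^2/T)}$ and $\hat Q\sim2\sigma_+^2/\hat K$.

(b) If $\sigma<\sigma_+$, the total weight of the assets with $\sigma_i\le\sigma$ tends to zero.

(c) If $\sigma^2<v_c$, the number of held assets with $\sigma_i\le\sigma$ tends to zero. If $\sigma^2>v_c$, then $\hat K_I\to\infty$ for every group $I$ of assets with $\sigma_i\ge\sigma$ that contains a fixed positive fraction of the market.
\end{theorem}

At any fixed $r$ we have $\gamma=1$ and $v_c=\sigma_+^2/2$. Suppose, for example, that $99\%$ of the assets have specific variance $1$ and the rest have specific variance $3$. The true optimum places more than $99.6\%$ of the capital in the first class. As $N\to\infty$, with probability tending to one, the estimated optimum holds no asset of that class.

The reason is that the measured loading of asset $i$ on the market has an error of order $\sigma_i/\sqrt T$. The optimizer can reduce its apparent market exposure only by buying the assets with the lowest measured loadings. These come from the far tail of the errors, which is populated by the most volatile assets.

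The total variance $\beta^2+\hat Q$ still tends to the undiversifiable level $\beta^2$. The part that the investor controls is, at fixed $r$, of order $(N\log N)^{-1/2}$. Equal weighting achieves order $1/N$.

\subsection{Non-normal returns and unequal loadings}

The mechanism does not need normal returns. It also tolerates true differences between the loadings as large as their estimation errors. Consider
\begin{equation}\label{general}
x_{it}=\big(\beta+\tau b_i/\sqrt T\big)f_t+\sigma_iz_{it},
\end{equation}
with $\beta>0$ and $\tau\ge0$ fixed and all random variables independent. The $b_i$ are standard normal. The $f_t$ have one fixed sub-Gaussian law and the $z_{it}$ another, both with mean zero and variance one.

\begin{theorem}\label{robust}
In the model \eqref{general}, assume \eqref{edge} and let $N\to\infty$ with $N/T\to r\in(0,\infty)$. For any choice of minimizer, $\log\hat K/\log N\to\frac12$ in probability, and parts (b) and (c) of Theorem \ref{deep} hold with $v_c=(\sigma_+^2-\tau^2)/2$.
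\end{theorem}

The concentration of capital on the most volatile assets thus persists for every fixed $\tau$.

\section{Summary}

We asked whether the negative branch of the no-short equation of state describes any market. It describes the market of \cite{KPC} with a common return added. This addition leaves the true optimal weights unchanged, but it separates the sample size $T_c$ at which the in-sample variance vanishes from the sample size $T_*$ at which selection is blind to volatility.

Above $T_*$ the ban on short positions keeps more than half of the assets and prefers the quiet ones. Between $T_c$ and $T_*$ it keeps fewer than half and prefers the volatile ones. For a market mode of fixed strength the entire proportional regime lies deep in the second phase. The optimum there is unique and has positive in-sample variance, so the usual signs of degeneracy are absent.

Our results concern loadings that are equal, or that differ on the scale $T^{-1/2}$. They do not cover differences of order one, where the true optimum already selects by loading \cite{CDT,KS}, nor markets with several factors.

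\appendix

\section{Derivation of the exact law}

The columns of $X$ have a joint density. Almost surely, no $T+1$ of them lie on an affine hyperplane, and any $T$ or fewer are linearly independent. The point $X\hat w$ is the unique point of their convex hull nearest to the origin. If $L>0$, every minimizer is supported on the columns lying on the supporting hyperplane through $X\hat w$ orthogonal to $X\hat w$. Hence $\hat w$ is unique and $\hat K\le T$.

\paragraph{Step 1: one face, without the sign constraint.}
Fix a set $J$ of $n$ assets, $1\le n\le T$. Let $w^J$ minimize $|X_Jw|$ subject only to $\one\cdot w=1$, and let $\rho$ be the minimum. With an independent $\chi_{T+1}$ variable $\chi$, put $u=\chi w^J/|\Sigma_{JJ}^{1/2}w^J|$. Let $p_j(y)=y^{j-1}e^{-y}/(j-1)!$ be the density of $\Gamma_j$, and let $\varphi_{J,\rho}$ be the density of $\mathcal N(\rho\Sigma_{JJ}^{-1}\one,\Sigma_{JJ}^{-1})$. We claim that $(\rho,u)$ has density
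\begin{equation}\label{face}
2H\,p_{T+1-n}(\rho H)\,\varphi_{J,\rho}(u)\qquad\text{on }\rho>0,\ H:=\one\cdot u>0 .
\end{equation}

Use coordinates $y=O\Sigma_{JJ}^{1/2}u$, where $O$ is orthogonal and $O\Sigma_{JJ}^{-1/2}\one=\alpha e_1$ with $\alpha>0$. In these coordinates the data matrix is standard normal and $H=\alpha y_1$. The optimization is the regression of its first column on the matrix $Z$ of the other $n-1$ columns. Thus $\alpha\rho\sim\chi_{T-n+1}$, independently of the coefficient vector, which given $Z$ is $\mathcal N(0,(Z^\top Z)^{-1})$.

The law of the coefficient vector is rotation invariant, and $e^\top(Z^\top Z)^{-1}e\sim1/\chi^2_{T-n+2}$ for a unit vector $e$. So it is the law of a standard normal vector divided by an independent $\chi_{T-n+2}$. Therefore $y$ has the direction of a vector with density proportional to $y_1^{T-n+1}e^{-|y|^2/2}$ on $y_1>0$. The length of such a vector is $\chi_{T+1}$ and is independent of its direction, so this is the density of $y$ itself.

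With $d=T-n$, the duplication formula for the gamma function gives
\[
\int_0^\infty x^de^{-x^2/2}dx\int_0^\infty x^{d+1}e^{-x^2/2}dx=\sqrt{\pi/2}\;d!\,.
\]
The joint density of $(\rho,y)$ is therefore
\[
\frac{2\alpha y_1(\rho\alpha y_1)^d}{d!\,(2\pi)^{n/2}}\,e^{-(\alpha^2\rho^2+|y|^2)/2}
=2H\,p_{d+1}(\rho H)\,\frac{e^{-|y-\rho\alpha e_1|^2/2}}{(2\pi)^{n/2}},
\]
which is \eqref{face} in the new coordinates.

\paragraph{Step 2: the sum over faces.}
Put $v=X_Jw^J/\rho$, so that $|v|=1$ and $X_J^\top v=\rho\one$. We have $L>0$ and $\mathrm{supp}\,\hat w=J$ exactly when $w^J>0$ and $X_{J^c}^\top v\ge\rho\one$. Given $X_J$,
\begin{equation}\label{off}
X_{J^c}^\top v\sim\mathcal N\big(\rho\,\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\one,\ \Sigma_{J^cJ^c}-\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\Sigma_{JJ^c}\big).
\end{equation}
So the second condition has a conditional probability $P_J(\rho)$ that depends on $X_J$ only through $\rho$.

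Now let $\zeta_i=\sigma_ig_i+\beta g_0$, so that $\zeta\sim\mathcal N(0,\Sigma)$. For fixed $\rho$ define
\[
U(\rho)=\arg\min_{u\ge0}\Big\{\tfrac12u^\top\Sigma u-u\cdot(\zeta+\rho\one)\Big\}.
\]
Put $V=\Sigma_{JJ}^{-1}(\zeta_J+\rho\one)$, which has density $\varphi_{J,\rho}$. The support of $U$ is $J$ exactly when $V>0$ and $\Sigma_{J^cJ}V-\zeta_{J^c}\ge\rho\one$, and then $U_J=V$. The vector $\Sigma_{J^cJ}V-\zeta_{J^c}$ is independent of $\zeta_J$ and has the law \eqref{off}. Hence the density of $U$ on the face $J$ is $P_J(\rho)\varphi_{J,\rho}$.

Multiply \eqref{face} by $P_J(\rho)F(\rho,u/H)$, integrate over $\rho>0$ and $u>0$, and sum over $J$. This gives
\begin{equation}\label{sum}
\E[F(\sqrt L,\hat w);L>0]=\E\int_0^\infty 2H\,p_{T+1-K}(\rho H)\,F(\rho,U/H)\,1_{\{1\le K\le T\}}\,d\rho ,
\end{equation}
where $H$ and $K$ are the sum and the support size of $U(\rho)$.

\paragraph{Step 3: the scalar equation.}
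The optimality conditions for $U$ read
\[
\sigma_i^2U_i=(\sigma_ig_i+\rho+\beta g_0-\beta^2H)_+ .
\]
The map $\mu\mapsto S(\mu)$ is an increasing bijection of $\mathbb R$, so these conditions say that $U(S(\mu))=u(\mu)$. Away from finitely many points, $dH/d\rho=A/(1+\beta^2A)$.

Fix $g$, and consider a maximal interval of $\rho>0$ on which $K\in[1,T]$ is constant. There $y=\rho H$ is strictly increasing, and $2H\,d\rho=\omega\,dy$. The contribution of the interval to \eqref{sum} is thus $\int\omega F\,p_{T+1-K}(y)\,dy$. This is the conditional expectation, given $g$, of $\omega F$ on the event that \eqref{root} has a root with $S(\mu^\circ)$ in that interval. There is at most one root, so summing over the intervals proves Theorem \ref{exact}. \qed

\section{The equation of state and its consequences}

\subsection{Uniform estimates}

In this subsection and the next, $c$, $C$ and the constants in $\asymp$ depend only on $\sigma_\pm$. Define the $1$-Lipschitz function
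\[
\ell(x)=1+x\quad(x\ge0),\qquad \ell(x)=1/(1-x)\quad(x\le0).
\]
Let $M_0=\Phi$ and $M_p(x)=\E(g+x)_+^p$. The ratio $M_p/\Phi$ is asymptotic to $x^p$ at $+\infty$ and to $p!\,|x|^{-p}$ at $-\infty$. By continuity, $M_p\asymp\ell^p\Phi$ on $\mathbb R$ for $p\le4$. In the same way $\Phi'\le C\Phi/\ell$. Also $M_p'=pM_{p-1}$ for $p\ge1$, and $\ell(\mu/\sigma_i)\asymp\ell(\mu)$. Summing over assets, we obtain for all $\mu$, $\beta$ and nonempty $I$
\begin{gather}
0\le(\log k_I)'\le C/\ell,\qquad (\log h_I)'\asymp(\log q_I)'\asymp(\log m)'\asymp1/\ell,\label{logder}\\
\mathrm{Var}(K_I/k_I)+\mathrm{Var}(H_I/h_I)+\mathrm{Var}(Q_I/q_I)\le C/k_I .\label{var}
\end{gather}
Thus a shift of $\mu$ by $\pm\varepsilon\ell(\mu)$, with $\varepsilon\le\frac12$, multiplies $k_I$, $h_I$, $q_I$ and $m$ by $1+O(\varepsilon)$. It changes $m$ by at least $c\varepsilon m$.

Suppose that $k\to\infty$ at a deterministic point $\mu$, and that $k,m\le B$ there. Then $\beta^2h^2\le B$ and $|\mu h|=|q-k|\le B$. By \eqref{var} and \eqref{ids},
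\begin{equation}\label{SH}
SH=\mu H+\beta^2H^2-\beta g_0H=m-k+O_P(B/\sqrt k),
\end{equation}
with uniform constants. Here we used $\sqrt B\le B/\sqrt k$ for the term containing $g_0$.

\subsection{Proof of Theorem \ref{lln}}

\emph{Part (a).} Let $\mu_-=\mu_c-\varepsilon\ell(\mu_c)$, with $\varepsilon$ small and fixed. Since $k(\mu_-)\ge(1-C\varepsilon)T_c$, we have $K(\mu_-)>T$ with probability tending to one. By \eqref{ids},
\[
c\varepsilon T_c\le m(\mu_c)-m(\mu_-)\le2h(\mu_c)\,|s(\mu_-)| .
\]
Also $h(\mu_-)\asymp h(\mu_c)$. Hence $m-k=sh\le-c\varepsilon T_c$ at $\mu_-$, with a smaller $c$. By \eqref{SH} with $B=T_c$, we get $S(\mu_-)<0$ with probability tending to one.

A root needs both $S>0$ and $K\le T$, so on these events there is none. Theorem \ref{exact} gives $\Pp(L>0)\le2\Pp(\mathcal E)\to0$.

\emph{Part (b): positivity.} We use Gordon's escape theorem \cite{Gordon} in the following form. Let $\mathcal C$ be a closed cone with
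\[
d=\E\sup\{g\cdot y:\ y\in\mathcal C,\ |y|=1\}<\sqrt{T-1}.
\]
Then the kernel of a standard normal matrix with $T$ rows meets $\mathcal C\setminus\{0\}$ with probability at most $\exp[-\frac12(\sqrt{T-1}-d)^2]$.

Apply this to the matrix $(f,z_1,\dots,z_N)$ and to the cone of vectors
\[
y=\Big(\beta\sum_iu_i,\ \sigma_1u_1,\dots,\sigma_Nu_N\Big),\qquad u\ge0 .
\]
The kernel meets this cone nontrivially exactly when $L=0$. Since $\mu_c=-\beta^2h(\mu_c)$, every unit vector of the cone satisfies
\[
g\cdot y=(g_0+\beta h(\mu_c))y_0+\sum_i(g_i+\mu_c/\sigma_i)y_i\le\big[(g_0+\beta h(\mu_c))^2+Q(\mu_c)\big]^{1/2}.
\]
Hence $d\le\sqrt{1+T_c}$. For $T>T_c$ we have $\bar\mu>\mu_c$, and \eqref{ids} gives
\begin{equation}\label{gap}
T-T_c=\int_{\mu_c}^{\bar\mu}2hs'\,d\mu\le2h(\bar\mu)s(\bar\mu)=2\big(T-k(\bar\mu)\big).
\end{equation}
Write $\bar k=k(\bar\mu)$. By \eqref{gap}, $\limsup\bar k/T<1$. In particular $T\to\infty$, and the escape theorem gives $\Pp(L=0)\to0$.

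\emph{Part (b): location of the root.} Fix $M\ge1$ and let $\mu_\pm=\bar\mu\pm M\bar k^{-1/2}\ell(\bar\mu)$. Far enough along the sequence, $k(\mu_\pm)<T$ and $m(\mu_\pm)\le2T$. Kolmogorov's inequality gives $\max_{0\le n\le T+1}|\Gamma_n-n|=O_P(\sqrt T)$. Together with \eqref{var} and \eqref{SH}, this yields
\[
SH-\Gamma_{T+1-K}=m-T+O_P(T\bar k^{-1/2})\qquad\text{at }\mu_\pm,
\]
with constants independent of $M$. On the other hand, $\pm(m(\mu_\pm)-T)\ge cMT\bar k^{-1/2}$. By the sign property stated after \eqref{root},
\begin{equation}\label{loc}
\lim_{M\to\infty}\limsup\ \Pp\big(\mathcal E,\ \mu^\circ\notin[\mu_-,\mu_+]\big)=0 .
\end{equation}

When $\mu^\circ\in[\mu_-,\mu_+]$, the monotone functions $K_I$, $H_I$, $Q_I$ at $\mu^\circ$ lie between their values at $\mu_\pm$. By \eqref{logder} and \eqref{var}, on $\mathcal E$ they equal $k_I(\bar\mu)$, $h_I(\bar\mu)$, $q_I(\bar\mu)$ up to factors $1+O_P(k_I^{-1/2})$. Since $T-\bar k$ is of order $T$, we also have
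\[
S(\mu^\circ)=\frac{\Gamma_{T+1-K}}{H}=\frac{T-\bar k}{h(\bar\mu)}\big(1+O_P(\bar k^{-1/2})\big)=s(\bar\mu)\big(1+O_P(\bar k^{-1/2})\big).
\]
Theorem \ref{exact} transfers these estimates to $(\sqrt L,\hat w)$, at most doubling the exceptional probabilities. Finally, if $k_I\to0$, the integer $\hat K_I=k_I+O_P(\sqrt{k_I})$ vanishes with probability tending to one. \qed

\subsection{Proof of Theorem \ref{reversal}}

By \eqref{logder}, $\log(T/T_*)$ has the sign of $\bar\mu$ and is comparable to $\int_0^{\bar\mu}d\mu/\ell$. This integral diverges as $\bar\mu\to\pm\infty$. So $\bar\mu$ is bounded, and $|\bar\mu|$ is comparable to $|T/T_*-1|$. Consequently $k$, $k_I$ and $k_{I'}$ are of order $N$. Theorem \ref{lln} gives
\[
\frac{\hat K_I}{|I|}=\frac1{|I|}\sum_{i\in I}\Phi(\bar\mu/\sigma_i)+O_P(N^{-1/2}),
\]
and likewise for $I'$. The differences $\Phi(\bar\mu/\sigma)-\Phi(\bar\mu/\sigma')$ and $\Phi(\bar\mu/\sigma_+)-\frac12$ have the sign of $\bar\mu$ and size comparable to $|\bar\mu|$. This proves (a).

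Part (b) follows from $\bar\mu\to0$, together with $k(0)=q(0)=N/2$ and $h(0)=N\langle\sigma_i^{-1}\rangle/\sqrt{2\pi}$.

In (c), $T$ is of order $N^2$. By \eqref{loc}, on $\mathcal E$ we have $\mu^\circ=O_P(N^{-1/2})$, and $H$ and $A$ are of order $N$. Hence $S/H\to\beta^2$ and $\omega\to1$ in probability on $\mathcal E$. Since $\omega$ is bounded and $\E[\omega;\mathcal E]=\Pp(L>0)\to1$, it follows that $\E|\omega1_{\mathcal E}-1|\to0$. It therefore suffices to prove the limit law for $K(\mu^\circ)$.

The root equation gives $\beta^2H(\mu^\circ)^2=T+O_P(N)$, so
\[
H(\mu^\circ)-h(0)=\frac{\theta h(0)}{2\sqrt N}+o_P(\sqrt N).
\]
For $\mu=x/\sqrt N$ with $x$ fixed, Chebyshev's inequality gives
\[
K(\mu)-K(0)=\mu k'(0)+o_P(\sqrt N),\qquad H(\mu)-H(0)=\mu h'(0)+o_P(\sqrt N).
\]
By monotonicity these hold uniformly for bounded $x$, and hence at $\mu^\circ$. Put
\[
\eta=\frac{k'(0)}{h'(0)}=\sqrt{\frac2\pi}\,\frac{\langle\sigma_i^{-1}\rangle}{\langle\sigma_i^{-2}\rangle}.
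\]
Eliminating $\mu^\circ$, we find
\[
K(\mu^\circ)-\frac N2=\frac{\eta\theta h(0)}{2\sqrt N}+\sum_i\Big[1_{\{g_i>0\}}-\frac12-\frac\eta{\sigma_i}\Big((g_i)_+-\frac1{\sqrt{2\pi}}\Big)\Big]+o_P(\sqrt N).
\]
The first term divided by $\sqrt N$ tends to $\theta/2\pi\kappa$. The summands are independent and centred, with bounded fourth moments. Their average variance is
\[
\frac14-\frac{\eta\langle\sigma_i^{-1}\rangle}{\sqrt{2\pi}}+\eta^2\langle\sigma_i^{-2}\rangle\Big(\frac12-\frac1{2\pi}\Big)\longrightarrow\frac14-\frac1{\pi^2\kappa}.
\]
Lyapunov's central limit theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{deep}}

As $\mu\to-\infty$, uniformly in $i$,
\begin{equation}\label{mills}
\frac1{\sigma_i}\Psi\Big(\frac\mu{\sigma_i}\Big)\sim\frac1{|\mu|}\Phi\Big(\frac\mu{\sigma_i}\Big),\qquad
2W\Big(\frac\mu{\sigma_i}\Big)\sim\frac{2\sigma_i^2}{\mu^2}\Phi\Big(\frac\mu{\sigma_i}\Big).
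\end{equation}
By \eqref{edge}, at $\mu=-x\sqrt{\log N}$ with $x>0$ fixed, each of $k,h,q$ equals $N^{1-x^2/2\sigma_+^2+o(1)}$. Since $m=q+\beta^2h^2$ is increasing, \eqref{state} forces
\[
\bar\mu\sim-\sigma_+\sqrt{(2-\gamma)\log N},\qquad k(\bar\mu)=N^{\gamma/2+o(1)},\qquad q(\bar\mu)=o(T),\qquad h(\bar\mu)\sim\sqrt T/\beta .
\]
In particular $k(\bar\mu)<T$, so $s(\bar\mu)>0$ and $T_c=k(\mu_c)\le k(\bar\mu)=o(T)$. Theorem \ref{lln}(b) therefore applies. For fixed $\sigma$,
\[
N\Phi(\bar\mu/\sigma)=N^{1-v_c/\sigma^2+o(1)} .
\]
The exponent is negative for $\sigma^2<v_c$ and positive for $\sigma^2>v_c$, which proves (c).

For $\sigma<\sigma_+$ the exponent is less than $\gamma/2$. By \eqref{mills}, the group $\{i:\sigma_i>\sigma\}$ then carries a fraction $1-o(1)$ of each of $k$, $h$ and $q$. This proves (b). It also gives $k\sim|\bar\mu|h$ and $q\sim2\sigma_+^2k/\bar\mu^2$, which proves (a). \qed

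\section{The selection rule for sub-Gaussian returns}

We prove Theorem \ref{robust}. Put $\Lambda=\sqrt{\log N}$ and $\nu^2=\sigma_+^2+\tau^2$. All statements below hold with probability tending to one. Constants may depend on the fixed parameters and laws.

Let $e=f/|f|$, and let $Y$ have columns $y_i=\sigma_iz_i$. Define
\[
\xi_i=-y_i\cdot e-\tau b_i|f|/\sqrt T,\qquad G=Y^\top(\mathrm{Id}-ee^\top)Y,\qquad R=G-TD .
\]
On the simplex,
\begin{equation}\label{split}
|Xw|^2=(\beta|f|-\xi\cdot w)^2+w^\top Gw .
\end{equation}
In this appendix $u_i(\mu)=(\xi_i+\mu)_+/\sigma_i^2$.

\paragraph{Step 1: matrix estimates.}
Sub-Gaussian tail bounds, Bernstein's inequality and the standard operator norm bound \cite{Ver} give
\[
|f|^2\sim T,\qquad \max_t|f_t|+\max_i\big(|\xi_i|+|y_i\cdot e|\big)\le C\Lambda,\qquad \max_{i,j}|R_{ij}|\le C\Lambda\sqrt T,\qquad\|Y\|\le C\sqrt T .
\]
For a fixed set $J$ and $|J|+x\le T$, \cite[Theorem 4.6.1]{Ver} gives $\|Y_J^\top Y_J-TD_{JJ}\|\le C\sqrt{T(|J|+x)}$ with probability at least $1-2e^{-x}$. Take $x=N^{3/4}$ and a union bound. The rank-one part of $R_{JJ}$ has norm at most $C|J|\Lambda^2$, so
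\begin{equation}\label{rip}
\max_{|J|\le N^{2/3}}\|R_{JJ}\|=o(T).
\end{equation}
We also have
\begin{equation}\label{cav}
\|Ru(\mu)\|_\infty\le C\Lambda\sqrt T\,\big(|u(\mu)|+1\big)\qquad\text{for all }\mu\in[-2\nu\Lambda,0].
\end{equation}
To see this, fix $\mu$ and $i$, and condition on $f$ and on $(z_j,b_j)_{j\ne i}$. Then
\[
\sum_{j\ne i}R_{ij}u_j=y_i\cdot(\mathrm{Id}-ee^\top)\sum_{j\ne i}u_jy_j
\]
is the product of $y_i$ with a fixed vector of length at most $\|Y\|\,|u|$. Its modulus exceeds $C\Lambda\|Y\|\,|u|$ with probability at most $N^{-4}$. Take a union bound over $i$ and over a grid of mesh $1/N$ in $\mu$. The bound on $\max|R_{ij}|$ controls the diagonal term and the passage between grid points.

\paragraph{Step 2: counting large values of $\xi_i$.}
Condition on an $f$ satisfying the bounds above. The $\xi_i$ are then independent. Since $\Lambda\max_t|e_t|\to0$, expansion of the cumulant generating function of $z_{it}$ at zero gives, for fixed real $\theta$ and uniformly in $i$,
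\[
\Lambda^{-2}\log\E\big[e^{\theta\Lambda\xi_i}\,\big|\,f\big]=\tfrac12\theta^2(\sigma_i^2+\tau^2)+o(1).
\]
Apply the G\"artner--Ellis theorem \cite{DZ} along subsequences on which $\sigma_i$ converges. For fixed $x>0$ and uniformly in $i$, it gives
\begin{equation}\label{md}
\Pp(\xi_i>x\Lambda\mid f)=N^{-x^2/2(\sigma_i^2+\tau^2)+o(1)} .
\end{equation}
By \eqref{edge} and Chebyshev's inequality, for $0<x<\sqrt2\,\nu$,
\begin{equation}\label{count}
\#\{i:\xi_i>x\Lambda\}=N^{1-x^2/2\nu^2+o(1)} .
\end{equation}
The exponent crosses $\frac12$ at $x=\nu$. As $\max_i|\xi_i|\le C\Lambda$, applying \eqref{count} on both sides of $\nu$ gives the following implication, simultaneously for all $\mu\in\mathbb R$ and all vectors $\epsilon$ with $\|\epsilon\|_\infty\le1$:
\begin{equation}\label{thr}
\frac{\sqrt T}{2\beta}\le\sum_i\frac{(\xi_i+\mu-\epsilon_i)_+}{\sigma_i^2}\le\frac{2\sqrt T}\beta\quad\Longrightarrow\quad\mu=-(\nu+o(1))\Lambda .
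\end{equation}

\paragraph{Step 3: the off-diagonal terms are negligible.}
Let $w$ be any minimizer, and put $a=\beta|f|-\xi\cdot w$. Then $a\sim\beta\sqrt T$. By \eqref{split}, half the gradient of the cost is $Gw-a\xi$. The optimality conditions therefore give, for some $\mu$,
\begin{equation}\label{kkt}
w_i=\frac a{T\sigma_i^2}(\xi_i+\mu-\epsilon_i)_+,\qquad \epsilon=Rw/a .
\end{equation}
Choose $\mu_0$ so that $w^0=a\,u(\mu_0)/T$ has unit sum. By \eqref{thr}, $\mu_0\sim-\nu\Lambda$. Also $|u(\mu_0)|^2\le C\Lambda\sqrt T$, so \eqref{cav} gives $\|Rw^0\|_\infty\le T^{1/4+o(1)}$.

Put $\delta=w-w^0$, so that $\sum_i\delta_i=0$ and $\|\delta\|_1\le2$. Optimality gives $\delta\cdot(Gw-a\xi)\le0$. With $x_-=\max(-x,0)$, we can write
\[
Gw-a\xi=G\delta+Rw^0+a\mu_0\one+a(\xi+\mu_0\one)_- .
\]
Since $w_i^0(\xi_i+\mu_0)_-=0$, it follows that
\begin{equation}\label{basic}
\delta^\top G\delta+a\sum_iw_i(\xi_i+\mu_0)_-\le2\|Rw^0\|_\infty\le T^{1/4+o(1)} .
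\end{equation}
Both terms on the left are nonnegative.

Let $J=\{i:\xi_i+\mu_0>-1\}$. By \eqref{count}, $|J|\le T^{1/2+o(1)}$. By \eqref{basic}, $\|\delta_{J^c}\|_1\le T^{-1/4+o(1)}$. Using \eqref{rip} and \eqref{basic},
\[
T\sigma_-^2|\delta|^2\le\delta^\top G\delta-\delta^\top R\delta\le T^{1/4+o(1)}+o(T)|\delta|^2+4\|\delta_{J^c}\|_1\max_{i,j}|R_{ij}| .
\]
Hence $|\delta|\le T^{-3/8+o(1)}$, and $\|\delta\|_1\le|J|^{1/2}|\delta|+\|\delta_{J^c}\|_1\le T^{-1/8+o(1)}$. Finally,
\[
\|\epsilon\|_\infty\le\frac{\|Rw^0\|_\infty+\|\delta\|_1\max_{i,j}|R_{ij}|}{a}\le T^{-1/8+o(1)} .
\]

\paragraph{Step 4: conclusion.}
Now \eqref{thr} applies to \eqref{kkt}. For every fixed $\eta>0$,
\[
\{i:\xi_i>(\nu+\eta)\Lambda\}\subset\mathrm{supp}\,w\subset\{i:\xi_i>(\nu-\eta)\Lambda\},\qquad \|w\|_\infty\le C\Lambda/\sqrt T .
\]
With \eqref{count}, this gives $\hat K=N^{1/2+o(1)}$.

By \eqref{md}, the conditional mean number of assets with $\sigma_i\le\sigma$ in the larger set is at most
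\[
N^{1-(\nu-\eta)^2/2(\sigma^2+\tau^2)+o(1)} .
\]
For small $\eta$ the exponent is below $\frac12$ if $\sigma<\sigma_+$, and it is negative if $\sigma^2<(\sigma_+^2-\tau^2)/2$. Markov's inequality and the bound on $\|w\|_\infty$ give (b) and the first half of (c).

If $\sigma^2>(\sigma_+^2-\tau^2)/2$, the number of members of $I$ in the smaller set is, given $f$, a sum of independent indicators. By \eqref{md} its mean diverges when $\eta$ is small. This gives the second half of (c). \qed

\end{document}
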